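\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bs}{\beta^{\star}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\df}{\mathrm{d}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\conv}{conv}

\title{A Short Proof of the Optimization Threshold\\ in Two-Layer ReLU Networks}
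\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A wide network is able to fit noisy labels, but training does not always lead it to do so. \citet{bf} proved this for a linear data model: with enough samples and a small initialization, gradient flow on a two-layer ReLU network converges to a pair of least squares estimators, however large the width. Their proof follows the alignment and growth of the neurons through four phases. We give a short, self-contained proof that estimates neither a rate of alignment nor a rate of growth. It rests on the Minkowski product of two neurons, which changes by at most a constant factor until the activation patterns freeze, and is then conserved for neurons of equal sign. Under the same assumptions, the argument also lowers the sample size from $d^3\log d$ to $d^2\log d$ and raises the admissible initialization scale from $d^{-1}$ to $d^{-3/4}$.
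\end{abstract}

\section{Introduction}

Much of the theory of overparametrized networks concerns regimes where training reaches a global minimum of the empirical loss. A small initialization can lead elsewhere. The neurons first gather in a few directions \citep{maennel}, and the network may then never interpolate its data \citep{sword}. \citet{bf} showed that this can be an advantage. For a noisy linear teacher in dimension $d$, once the number of samples exceeds an \textit{optimization threshold} of order $d^3\log d$, the trained network coincides with the ordinary least squares (OLS) estimator on each side of the teacher's hyperplane.

To our knowledge, theirs is the only proof of this theorem. It treats in turn early alignment, slow growth, fast growth and local convergence, and passes error bounds from each phase to the next. Later works on linear teachers also track alignment and growth. \citet{tinaz} analyze gradient descent with two neurons, and \citet{tsikouras} analyze stochastic gradient descent at any width up to a finite horizon. Both take Gaussian inputs and noiseless labels, so neither covers the theorem.

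A shorter route is known for classification of well separated data. There, \citet{min24} show that the neurons enter activation cones which they cannot leave, after which the model splits into two linear networks. Linear networks obey conservation laws \citep{arora,du}, and an imbalance between their layers forces exponential convergence \citep{min21}. The obstacle in regression is that residuals change sign, so a neuron can be pushed out of its cone by the others.

\paragraph{Contributions.}
We remove this obstacle with the off-diagonal entries of the same conservation law, namely the Minkowski products $a_ia_j-w_i^{\top}w_j$ between neurons. One quadratic identity shows that this product bounds the ratio of the sizes of two neurons, their distance from being proportional, and its own rate of change. The first bound brings all the neurons into their cones while the network is still small, and the second keeps them there forever. This yields the following result, stated precisely as Theorem~\ref{thm:main}.

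\begin{thm}[Informal]
In the setting of \citet{bf}, take $n\gtrsim d^2\log d$ samples and an initialization scale $\lambda\lesssim d^{-3/4}$. With high probability, however wide the network, gradient flow converges to the OLS estimator on each half of the data.
\end{thm}

No result of the works above is used without proof. We only rely on textbook facts about concentration and the Clarke subdifferential.

\section{Preliminaries}

We recall the model of \citet{bf} and keep most of their notation.

\subsection{Notations}
The Euclidean, operator and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_{\op}$ and $\|\cdot\|_F$. The unit sphere of $\R^d$ is $\mathbb{S}_{d-1}$, and $z_+=\max(z,0)$. As in the original proof, the constants in $\cO,\Omega,\Theta$ may depend on the quantities $c$, $\|\bs\|$ and $\E[\eta^4]$ of Section~\ref{sec:main}. They depend on nothing else.

\subsection{Setting}
The data are $(x_k,y_k)_{k\in[n]}$, with $x_k\in\R^d\setminus\{0\}$ and $y_k\in\R$. For $\theta=(w_i,a_i)_{i\in[m]}$, the network and its training loss are
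\[
h_\theta(x)=\sum_{i=1}^m a_i(w_i^{\top}x)_+,\qquad L(\theta)=\frac1{2n}\sum_{k=1}^n(h_\theta(x_k)-y_k)^2 .
\]
A \textit{gradient flow} is a locally absolutely continuous curve with $\dot\theta(t)\in-\partial L(\theta(t))$ for almost every $t\geq0$, where $\partial L$ is the Clarke subdifferential. Such a curve need not be unique, and our results hold for all of them.

\subsection{Training dynamics}

\paragraph{Initialization.}
Given a scale $\lambda>0$, let $\alpha=\lambda/\sqrt m$. The weights are drawn independently of each other and of the data, with the uniform laws
\begin{equation}\label{eq:init}
a_i(0)\sim\mathcal U(\{-\alpha,\alpha\}),\qquad w_i(0)\sim\mathcal U(B(0,\alpha/2)).
\end{equation}

\paragraph{Neuron dynamics.}
Let $\cP=\{(\ind{w^{\top}x_k>0})_{k\in[n]}\mid w\neq0\}$ be the set of activation patterns. At almost every time,
\begin{equation}\label{eq:ode}
\dot w_i=a_iD_i,\qquad \dot a_i=w_i^{\top}D_i,\qquad D_i=\frac1n\sum_{k=1}^n s_{ik}\,(y_k-h_\theta(x_k))\,x_k,
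\end{equation}
for some $s_i\in\conv(\cP)$ such that $s_{ik}=\ind{w_i^{\top}x_k>0}$ whenever $w_i^{\top}x_k\neq0$. Indeed, $\partial L(\theta)$ is the convex hull of the limits of gradients along sequences that tend to $\theta$ and avoid any prescribed null set \citep[Theorem~2.5.1]{clarke}. It suffices to avoid the parameters for which some $w_i^{\top}x_k$ vanishes.

\section{Geometry of pairs of neurons}\label{sec:pairs}

This section presents our main tool, which holds for arbitrary data. To treat both signs at once, we reflect the negative neurons. We then consider the normalized Minkowski products:
\[
(b_i,v_i)=\sign(a_i(0))\,(a_i,w_i),\qquad q_{ij}=\frac{b_ib_j-v_i^{\top}v_j}{\alpha^2}.
\]
By \eqref{eq:init} and \eqref{eq:ode},
\begin{equation}\label{eq:bv}
\dot v_i=b_iD_i,\qquad \dot b_i=v_i^{\top}D_i,\qquad b_i(0)=\alpha,\qquad \tfrac34\leq q_{ij}(0)\leq\tfrac54 .
\end{equation}

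\begin{prop}\label{prop:pairs}
Any solution of \eqref{eq:bv} satisfies $b_i>\|v_i\|$, $b_i^2\geq\frac34\alpha^2$ and $q_{ij}>0$ at all times, for all $i,j\in[m]$. Moreover,
\begin{align}
b_j&\leq 3q_{ij}\,b_i,\label{eq:size}\\
\Big\|v_j-\frac{b_j}{b_i}v_i\Big\|&\leq 2\alpha\, q_{ij},\label{eq:direction}\\
\Big|\frac{\df}{\df t}\log q_{ij}\Big|&\leq\frac{2b_i}{\alpha}\,\|D_i-D_j\|\quad\text{almost everywhere.}\label{eq:drift}
\end{align}
\end{prop}

The proof takes a few lines and is given in Appendix~\ref{app:pairs}. Two features matter below. First, $q_{ij}$ is constant while $D_i=D_j$. By \eqref{eq:direction}, two neurons with the same activations thus remain proportional up to a fixed additive error, however much they grow. Second, the drift in \eqref{eq:drift} is proportional to $b_i$, and so is the velocity of $v_i$. The two can therefore be compared without knowing how $b_i$ evolves.

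\section{Optimization threshold and convergence to least squares}\label{sec:main}

The samples are now i.i.d., with $y_k=x_k^{\top}\bs+\eta_k$, where $x_k\sim\mu_X$ and the noise $\eta_k$ is centered and independent of $x_k$. We write $(x,y,\eta)$ for a generic sample and $\Sigma=\E[xx^{\top}]$. The hypotheses are those of \citet{bf}.

\begin{assumption}\label{ass}
There is $c>0$ such that:
\begin{enumerate}
\item $x$ and $-x$ have the same law;
\item the law of the data has a Lebesgue density;
\item $|x^{\top}\bs|>c\|x\|/\sqrt d$ almost surely;
\item $\|\Sigma-\bI_d\|_{\op}<\min\big(\frac{c}{2\sqrt d\|\bs\|},\frac35\big)$;
\item $x$ is $1$ sub-Gaussian and $\E[\eta^4]<\infty$.
\end{enumerate}
\end{assumption}

Let $\cS_+=\{k\mid x_k^{\top}\bs\geq0\}$ and $\cS_-=[n]\setminus\cS_+$. Let $\bX_\pm$ have columns $(x_k)_{k\in\cS_\pm}$, and let $\bY_\pm=(y_k)_{k\in\cS_\pm}$. The OLS estimators on the two halves are $\beta_{n,\pm}=(\bX_\pm\bX_\pm^{\top})^{-1}\bX_\pm\bY_\pm$.

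\begin{thm}\label{thm:main}
Under Assumption~\ref{ass} and the initialization \eqref{eq:init}, let $m\geq1$, $n\geq2$ and
\[
\lambda\leq\lambda^\star=\frac{c^{3/2}}{1000\,\|\bs\|}\,d^{-3/4}.
\]
With probability at least $1-\cO\big((d^2\log n/n)^2\big)-2^{1-m}$, the estimators $\beta_{n,\pm}$ are well defined and every gradient flow converges to a limit $\theta_\infty$ satisfying
\[
h_{\theta_\infty}(x)=(\beta_{n,+}^{\top}x)_+-(-\beta_{n,-}^{\top}x)_+\qquad\text{for all }x\in\supp(\mu_X).
\]
\end{thm}

The main theorem of \citet{bf} has the same conclusion, with $\lambda^\star=\Theta(1/d)$, $n\geq n^\star=\Theta(d^3\log d)$ and failure probability $\cO(d^2/n+2^{-m})$. It follows from Theorem~\ref{thm:main}, since $d^{-1}\leq d^{-3/4}$ and, for $n\geq d^3$,
\[
\Big(\frac{d^2\log n}{n}\Big)^2\leq\frac{d^2}{n}\cdot\frac{\log^2n}{n^{1/3}}\leq\frac{5d^2}{n}.
\]
We outline the argument below and give all details in Appendix~\ref{app:main}.

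\subsection{Sketch of proof of Theorem~\ref{thm:main}}

Take $\|\bs\|=1$, and let $\rho=c/\sqrt d$ be the margin of the data. There is a cone $\cK$ around $\bs$, of aperture about $\rho$, whose elements split the data as $\bs$ does.

While the network is small, all the vectors $D_i$ lie within a small multiple of $\rho$ of $\Sigma\bs$, so they point into $\cK$. Hence $v_i$ is in $\cK$ once $\int b_i$ reaches $2\alpha/\rho$. By \eqref{eq:drift}, an integral of this order changes $q_{ij}$ by only a constant factor. By \eqref{eq:size}, the integrals of all the neurons are then comparable. So the slowest neuron enters $\cK$ before the fastest one becomes large.

From then on, the neurons of each sign form a linear network, within which the $q_{ij}$ are constant. If one neuron touched a supporting hyperplane of $\cK$, then by \eqref{eq:direction} the predictor $\sum_jb_jv_j$ of its network would lie within $\cO(\lambda)$ of that hyperplane. The target lies at distance at least about $\rho$ on the inner side, so the neuron would be moving inward. No neuron can therefore exit, and both linear networks converge to their OLS estimators.

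\subsection{Discussion}

\paragraph{What is simplified.}
\citet{bf} measure mutual alignment by $1-\langle w_i/a_i,w_j/a_j\rangle$. They make it small in their first two phases and bound its increase in the third by Gr\"onwall's inequality. This requires a lower bound on the length of the second phase and an upper bound on that of the third. A fourth, local argument handles the infinite remaining time. Their quantity equals $\alpha^2q_{ij}/(b_ib_j)$, and working with its numerator makes these steps unnecessary. We need no extremal vectors, no comparison with a Riccati equation, no auxiliary system and no bound on the length of a phase. A single fixed tolerance serves throughout.

\paragraph{What is borrowed.}
Four ideas come from the original proof: the identity $\E[\ind{w^{\top}x>0}\,yx]=\Sigma\bs/2$, concentration by symmetrization and pattern counting, the splitting into two linear networks, and the use of the decreasing loss to control the effect of $\Sigma-\bI_d$ near the boundary of the cone. The plan of entering a cone and then converging, with no finer alignment, is that of \citet{min24}. The exponential decay is a simple case of the imbalance argument of \citet{min21}. The Minkowski reading of the conserved quantity $a_i^2-\|w_i\|^2$ appears in \citet{woj}. The quadratic polynomial behind Proposition~\ref{prop:pairs} is the one in the classical proof of the reverse Cauchy--Schwarz inequality of \citet{aczel}.

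\paragraph{Limitations and generality.}
The margin condition of Assumption~\ref{ass} remains essential to the argument, as does the strict domination $|a_i(0)|>\|w_i(0)\|$. On the other hand, the law of $w_i(0)$ plays no role beyond the bound $\|w_i(0)\|\leq\alpha/2$. We do not claim that the exponents of $d$ are optimal.

\section{Conclusion}

The optimization threshold for a linear teacher follows from standard concentration bounds and from the near conservation of Minkowski products between neurons. Since Proposition~\ref{prop:pairs} makes no assumption on the data, it may also shorten other analyses in which a cluster of neurons must be kept together while it grows.

\appendix

\section{Proof of Proposition~\ref{prop:pairs}}\label{app:pairs}

Differentiating $q_{ij}$ with \eqref{eq:bv} gives
\begin{equation}\label{eq:qdot}
\alpha^2\dot q_{ij}=(D_i-D_j)^{\top}(b_jv_i-b_iv_j).
\end{equation}
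In particular $q_{ii}$ is constant, so $b_i^2\geq\|v_i\|^2+\frac34\alpha^2$. Thus $b_i$ never vanishes and stays positive. It follows that $b_i>\|v_i\|$, and hence that $q_{ij}>0$.

Let $r=b_j/b_i>0$. Since $b_j-rb_i=0$,
\[
\frac{\|v_j-rv_i\|^2}{\alpha^2}=\frac{\|v_j-rv_i\|^2-(b_j-rb_i)^2}{\alpha^2}=2rq_{ij}-r^2q_{ii}-q_{jj}\leq 2rq_{ij}-\tfrac34r^2 .
\]
The left side is nonnegative, so $r\leq\frac83q_{ij}$, which gives \eqref{eq:size}. The right side is at most $\frac43q_{ij}^2$, which gives \eqref{eq:direction}. Finally, \eqref{eq:direction} reads $\|b_jv_i-b_iv_j\|\leq2\alpha b_iq_{ij}$, and inserting this in \eqref{eq:qdot} gives \eqref{eq:drift}.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Notations and normalization}

Condition~3 of Assumption~\ref{ass} implies $\|\bs\|>c/\sqrt d$. We set
\[
\rho=\frac{c}{\sqrt d\,\|\bs\|}\in(0,1),\qquad \delta=\frac{\rho}{1000}.
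\]
The curve $t\mapsto\|\bs\|^{-1/2}\theta(t/\|\bs\|)$ is a gradient flow for the labels $y_k/\|\bs\|$. This rescaling divides $\bs$, $c$, $\eta$, $h_\theta$ and $\beta_{n,\pm}$ by $\|\bs\|$, divides $\lambda$ by $\|\bs\|^{1/2}$, and preserves $\rho$. We may thus assume that
\begin{equation}\label{eq:normal}
\|\bs\|=1,\qquad \|\Sigma-\bI_d\|_{\op}\leq\rho/2,\qquad \lambda\leq\rho^{3/2}/1000\leq\delta .
\end{equation}
We also run time twice as fast. From now on, the factor $\frac1n$ in the definition \eqref{eq:ode} of $D_i$ is therefore $\frac2n$, while \eqref{eq:bv} and Proposition~\ref{prop:pairs} are unchanged. Define
\begin{gather*}
H_\pm=\frac2n\sum_{k\in\cS_\pm}x_kx_k^{\top},\qquad \cI_\pm=\{i\mid \pm a_i(0)>0\},\qquad \beta_\pm=\sum_{i\in\cI_\pm}a_iw_i=\sum_{i\in\cI_\pm}b_iv_i,\\
\cN=\{\nu\in\mathbb S_{d-1}\mid\nu^{\top}\bs\geq\rho\},\qquad \cK=\{v\in\R^d\mid\nu^{\top}v>0\text{ for all }\nu\in\cN\}.
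\end{gather*}
The set $\cN$ is compact, so $\cK$ is an open convex cone. By Condition~3, every nonzero $x\in\supp(\mu_X)$ has $x/\|x\|\in\cN\cup(-\cN)$, and almost surely so does every $x_k$. If all the $v_i$ lie in $\cK$, the neurons active at such an $x$ are exactly those of $\cI_+$ when $x/\|x\|\in\cN$, and those of $\cI_-$ otherwise. Hence
\begin{equation}\label{eq:split}
v_1,\dots,v_m\in\cK\quad\Longrightarrow\quad h_\theta(x)=\beta_\pm^{\top}x\ \text{ whenever }\pm x/\|x\|\in\cN .
\end{equation}

\subsection{Concentration of the data}

\begin{lem}\label{lem:conc}
With probability $1-\cO\big((d^2\log n/n)^2\big)$,
\begin{equation}\label{eq:event}
\|H_\pm-\Sigma\|_{\op}\leq\delta\qquad\text{and}\qquad Z:=\max_{s\in\conv(\cP)}\Big\|\frac2n\sum_{k=1}^ns_ky_kx_k-\Sigma\bs\Big\|\leq\delta .
\end{equation}
\end{lem}

\begin{proof}
We may assume $n\geq Cd^2\log n$ for a large constant $C$, as the claim is otherwise void. Fix a $\frac14$-net $U$ of $\mathbb S_{d-1}$ with $|U|\leq9^d$. Then $\|z\|\leq2\max_{u\in U}|u^{\top}z|$ for vectors and $\|M\|_{\op}\leq2\max_{u\in U}|u^{\top}Mu|$ for symmetric matrices \citep[Sections~4.2 and~4.4]{vershynin}. By Conditions~1 and~2, and since the noise is centered and independent, every $w\neq0$ satisfies
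\[
2\,\E[\ind{w^{\top}x>0}\,xx^{\top}]=\Sigma,\qquad 2\,\E[\ind{w^{\top}x>0}\,yx]=\Sigma\bs .
\]
Thus $u^{\top}(H_\pm-\Sigma)u$ is an average of $n$ centered i.i.d.\ variables of sub-exponential norm $\cO(1)$. By Bernstein's inequality, its absolute value exceeds $\delta/2$ with probability at most $2e^{-\Omega(n\delta^2)}$. The first bound therefore fails with probability at most $4\cdot9^de^{-\Omega(n/d)}=\cO(n^{-2})$.

By convexity, the maximum defining $Z$ is attained on $\cP$. For i.i.d.\ samples $z_k$ and independent uniform signs $\varepsilon_k$, the symmetrization inequality \citep[Lemma~2.3.1]{vw} states that $\E\sup_f|\frac1n\sum_kf(z_k)-\E f|^4\leq16\,\E\sup_f|\frac1n\sum_k\varepsilon_kf(z_k)|^4$. Applied to the functions $\ind{w^{\top}x>0}\,y\,u^{\top}x$, it gives $\E[Z^4]=\cO(\E[R^4])$, where
\[
R=\max_{s\in\cP,\,u\in U}\Big|\frac1n\sum_{k=1}^n\varepsilon_ks_ky_k\,u^{\top}x_k\Big| .
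\]
Half-spaces through the origin have VC dimension $d$, so $|\cP|\leq(n+1)^d$ by the Sauer--Shelah lemma. Let $M=\frac1n\sum_ky_k^2x_kx_k^{\top}$. Given the data, Hoeffding's inequality and a union bound yield
\[
\mathbb P_\varepsilon(R>t)\leq2\,(9n+9)^d\,e^{-nt^2/(2\|M\|_{\op})},
\qquad\text{hence}\qquad
\E_\varepsilon[R^4]=\cO\Big(\Big(\frac{d\log n}{n}\Big)^2\Big)\|M\|_{\op}^2 .
\]
By Condition~5, $\|\E M\|_{\op}=\cO(1)$ and $\E\|M-\E M\|_F^2\leq\frac1n\E[y^4\|x\|^4]=\cO(d^2/n)=\cO(1)$. So $\E\|M\|_{\op}^2=\cO(1)$ and $\E[Z^4]=\cO((d\log n/n)^2)$. Since $\delta^{-4}=\cO(d^2)$, Markov's inequality concludes.
\end{proof}

The rest of the proof is deterministic. We assume that \eqref{eq:event} holds and that $\cI_+$ and $\cI_-$ are nonempty; the latter fails with probability $2^{1-m}$. By \eqref{eq:normal} and \eqref{eq:event}, the eigenvalues of $H_\pm$ lie in $[0.499,1.501]$, so $\beta_{n,\pm}$ is well defined. The indicator of $\cS_\pm$ is the pattern of $\pm\bs$, and $H_\pm\beta_{n,\pm}=\frac2n\sum_{k\in\cS_\pm}y_kx_k$. Thus \eqref{eq:event} gives $\|H_\pm(\beta_{n,\pm}-\bs)\|\leq2\delta$, and
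\begin{equation}\label{eq:ols}
\|\beta_{n,\pm}-\bs\|\leq5\delta .
\end{equation}

\subsection{Phase 1: entering the cone}

\begin{lem}\label{lem:enter}
There is a finite time $\tau$ at which $\sum_{i=1}^mb_i^2\leq\delta$, and at which $q_{ij}\leq2$ and $v_i\in\cK$ for all $i,j\in[m]$.
\end{lem}

\begin{proof}
Let $\ell_i(t)=\frac1\alpha\int_0^tb_i$. Let $\tau$ be the first time at which $\max_i\ell_i=12/\rho$ or $\sum_ib_i^2=\delta$. Initially $\sum_ib_i^2=\lambda^2<\delta$, and $\tau$ is finite because $\dot\ell_i\geq\sqrt3/2$. We work on $[0,\tau]$.

For any unit vector $u$, the Cauchy--Schwarz inequality and $\|H_++H_-\|_{\op}\leq4$ give
\[
\frac2n\sum_k|h_\theta(x_k)|\,|u^{\top}x_k|\leq\sum_jb_j\,\frac2n\sum_k|v_j^{\top}x_k|\,|u^{\top}x_k|\leq4\sum_jb_j\|v_j\|\leq4\delta .
\]
With \eqref{eq:event}, this shows $\|D_i-\Sigma\bs\|\leq5\delta$. Since $\|\Sigma\bs-\bs\|\leq\rho/2$, we obtain
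\begin{equation}\label{eq:three}
\|D_i\|\leq2,\qquad\|D_i-D_j\|\leq10\delta,\qquad\nu^{\top}D_i\geq\rho/3\quad\text{for all }\nu\in\cN .
\end{equation}

The first bound in \eqref{eq:three} gives $\dot b_i\leq2b_i$, so $b_i\leq\alpha(1+2\ell_i)\leq25\alpha/\rho$. Hence $\sum_ib_i^2\leq625\lambda^2/\rho^2<\delta$ by \eqref{eq:normal}. It is therefore the condition $\max_i\ell_i=12/\rho$ that holds at time $\tau$.

The second bound and \eqref{eq:drift} give $q_{ij}\leq\frac54e^{20\delta\ell_i}\leq\frac54e^{0.24}\leq2$. By \eqref{eq:size}, $b_j\leq6b_i$ on $[0,\tau]$ for all $i,j$. Integrating, we get $\ell_i(\tau)\geq\frac16\max_j\ell_j(\tau)=2/\rho$ for every $i$.

The third bound and $\dot v_i=b_iD_i$ then give, for every $i$ and every $\nu\in\cN$,
\[
\nu^{\top}v_i(\tau)\geq-\|v_i(0)\|+\frac\rho3\,\alpha\,\ell_i(\tau)\geq-\frac\alpha2+\frac{2\alpha}3>0 .\qedhere
\]
\end{proof}

\subsection{Phase 2: convergence inside the cone}

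\begin{lem}\label{lem:stay}
All the $v_i(t)$ lie in $\cK$ for all $t\geq\tau$. Moreover, $\theta(t)$ converges and $\beta_\pm(t)\to\beta_{n,\pm}$ as $t\to\infty$.
\end{lem}

\begin{proof}
Let $T\in(\tau,\infty]$ be the first time after $\tau$ at which some $v_i$ is not in $\cK$. Fix either sign and drop it from the notation, writing $\cI,H,\beta,\beta_n$. Set $e=\beta_n-\beta$ and $A=\sum_{j\in\cI}b_j^2\geq\frac34\alpha^2$.

\medskip
\noindent\textit{1. Bounds up to time $T$.}
On $[\tau,T)$, the neurons of $\cI$ are active exactly on the corresponding half of the data. By \eqref{eq:split}, they all have $D_i=He$. By \eqref{eq:drift}, $q_{ij}$ is then constant, so $q_{ij}\leq2$ for $i,j\in\cI$. Also $\dot\beta=(A\bI_d+\sum_{j\in\cI}v_jv_j^{\top})He$, so that
\begin{equation}\label{eq:decay}
\frac{\df}{\df t}\,e^{\top}He=-2(He)^{\top}\dot\beta\leq-2A\|He\|^2\leq-\frac{\alpha^2}{2}\,e^{\top}He .
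\end{equation}
Lemma~\ref{lem:enter} gives $\|\beta(\tau)\|\leq\delta$, hence $\|e(\tau)\|\leq1+6\delta$ by \eqref{eq:ols}. As $e^{\top}He$ does not increase,
\[
\|e\|\leq1.006\sqrt{1.501/0.499}\leq\tfrac74,\qquad\text{and so}\qquad\|\beta\|\leq3 .
\]
Finally, $A^2-\|\beta\|^2=\alpha^2\sum_{i,j\in\cI}b_ib_jq_{ij}\leq2\alpha^2mA=2\lambda^2A\leq A$. This forces $A\leq4$, and therefore $\sum_{j\in\cI}b_j\leq2\sqrt m$.

\medskip
\noindent\textit{2. No neuron exits.}
Suppose that $T<\infty$. Then $\nu^{\top}v_i(T)=0$ for some $i$ and some $\nu\in\cN$. We choose the sign so that $i\in\cI$. By continuity, the bounds above hold at time $T$. At that time, \eqref{eq:direction} gives
\[
\nu^{\top}\beta=\sum_{j\in\cI}b_j\,\nu^{\top}\Big(v_j-\frac{b_j}{b_i}v_i\Big)\leq2\sqrt m\cdot4\alpha=8\lambda\leq8\delta .
\]
Using \eqref{eq:ols} and $\|H-\bI_d\|_{\op}\leq\rho/2+\delta$, we deduce
\[
\nu^{\top}He=\nu^{\top}\beta_n-\nu^{\top}\beta+\nu^{\top}(H-\bI_d)e\geq(\rho-5\delta)-8\delta-\frac74\Big(\frac\rho2+\delta\Big)\geq\frac\rho8-15\delta>0 .
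\]
So $\frac{\df}{\df t}\nu^{\top}v_i=b_i\,\nu^{\top}He$ is positive just before $T$. This is impossible, since $\nu^{\top}v_i$ is positive on $[\tau,T)$ and vanishes at $T$. Hence $T=\infty$.

\medskip
\noindent\textit{3. Convergence.}
By \eqref{eq:decay}, $e$ now tends to $0$ exponentially fast. Thus $\beta\to\beta_n$ and $\int_\tau^\infty\|He\|<\infty$. For $i\in\cI$ we have $|\frac{\df}{\df t}\log b_i|\leq\|He\|$, so $b_i$ has a finite limit. Then $\dot v_i=b_iHe$ is integrable, and $v_i$ converges too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:conc}, the event on which we have worked has the stated probability. For $t\geq\tau$, Lemma~\ref{lem:stay} places every $v_i(t)$ in the convex cone $\cK$, and hence also $\beta_+(t)$ and $\beta_-(t)$. For nonzero $x\in\supp(\mu_X)$, both $\beta_+(t)^{\top}x$ and $\beta_-(t)^{\top}x$ thus have the sign of $x^{\top}\bs$. So \eqref{eq:split} can be written as
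\[
h_{\theta(t)}(x)=(\beta_+(t)^{\top}x)_+-(-\beta_-(t)^{\top}x)_+ ,
\]
which also holds at $x=0$. Letting $t\to\infty$ and using Lemma~\ref{lem:stay} completes the proof.
\end{proof}

\end{document}
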